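# Minimax Regret in Adversarial Linear MDPs with Aggregate Feedback via Betting on Frozen Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of episodic adversarial linear MDPs with unknown transitions when only the total cost of each episode is revealed. With dimension $d$, $A$ actions, horizon $H$ and $K\ge\mathrm{poly}(d,H)$ episodes, it is
$$\widetilde\Theta\Big(H^2\sqrt{dK\min\{d,\log A\}}\Big).$$
The best earlier bound was $\widetilde O(d^5H^{9/2}\sqrt K)$, in expectation against an oblivious adversary. Our algorithm, Bet-PO, is model-free and runs in polynomial time, and its bound holds with high probability against *adaptive* adversaries. It needs only the *differences* between actions to be linear, so the dynamics may have full rank. In that larger class the same rate is minimax under per-step feedback as well.

## 1 Introduction

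In an adversarial Markov decision process (AMDP), the transition kernel is fixed but unknown, each episode brings a new cost function, and the learner competes with the best single policy. Under *bandit* feedback it sees the cost of each step it takes. Under *aggregate* feedback it sees only their sum.

The tabular problem with bandit feedback was settled recently. Kulkarni et al. (2026) and Levy et al. (2026) obtained the optimal dependence on the number of states, and Li and Tsuchiya (2026) and Zhang (2026) obtained the minimax rate. For linear AMDPs, efficient $\sqrt K$ algorithms were given by Liu et al. (2026), Kulkarni et al. (2026) and Levy et al. (2026). All three assume an oblivious adversary and lose polynomial factors in $d$ and $H$, and only the first handles aggregate feedback. Levy et al. leave open sharp horizon factors, adaptive adversaries, and the extension of their method to aggregate feedback in linear AMDPs.

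We address these three questions with one algorithm. It freezes the whole policy for phases that may last much longer than $\sqrt K$ episodes, which would normally ruin the regret. But a frozen policy goes stale only if the costs show a trend, and a learner can profit from a trend by betting on it. The winnings pay for the staleness.

**Table 1.** Leading terms for efficient algorithms, without logarithms. Here $\alpha=\min\{d,\log A\}$, and $S$ counts the states of $H$ equal layers. Our bounds require $K\ge\mathrm{poly}(d,H)$. The bound marked $\star$ holds in expectation.

| Setting | Source | Regret |
|---|---|---|
| Linear, aggregate | Liu et al. (2026)$^\star$ | $d^5H^{9/2}\sqrt K$ |
| | **Bet-PO** | $H^2\sqrt{\alpha dK}$ |
| | **Lower bound (Theorem 5.1)** | $H^2\sqrt{\alpha dK}$ |
| Linear, bandit | Kulkarni et al. (2026) | $d^3H^4\sqrt K$ |
| | Levy et al. (2026) | $(d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt K$ |
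| | **Bet-PO** | $H^2\sqrt{\alpha dK}$ |
| | Lower bound, $\alpha\asymp d$ (Zhou et al., 2021) | $dH^{3/2}\sqrt K$ |
| Tabular, aggregate | Levy et al. (2026) | $H^{11/4}\sqrt{SAK}$ |
| | **Bet-PO** | $H^{3/2}\sqrt{SAK}$ |
| | Lower bound (Lancewicki and Mansour, 2025) | $H^{3/2}\sqrt{SAK}$ |

**Contributions.**

- **The minimax rate under aggregate feedback.** Theorems 3.1 and 5.1 match in all of $d,H,A,K$, up to $\log^3K$.
- **Adaptive adversaries.** The costs may depend on the entire past. To our knowledge this is the first $\sqrt K$ bound of this kind for linear AMDPs with unknown transitions, under either bandit or aggregate feedback.
- **Beyond low rank.** The bound holds whenever actions have linear effects (Definition 2.1). In this class it is optimal even for fixed costs and bandit feedback.

**Comparison with Levy et al. (2026).** Their appendices isolate three obstacles.

1. Regression on episode totals is misled by the costs paid before a layer, and centering the features conflicts with their varying block lengths. All our estimates share one clock, so we can center.
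2. Their optimism needs a surcharge of range $H^2$, which inflates the regret. We keep a large surcharge, but its range enters only a per-phase overhead.
3. An adaptive adversary can bias their block estimates. Our bias is linear in a cumulative advantage that the algorithm monitors.

## 2 Problem Setting

The state space is countable and has layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. There are $A\ge2$ actions, and an unknown kernel $p$ leads from each layer to the next. For a Markov policy $\pi$ and costs $c$ in $[0,1]$, we write $V^\pi(s;c)$ for the cost-to-go and $q^\pi(s)$ for the probability of visiting $s$. We put $(pg)(s,a)=\sum_{s'}p(s'|s,a)g(s')$, which is zero on the last layer.

**Definition 2.1 (Linear effects).** There is a known map $\phi$ into the unit ball of $\mathbb R^d$ such that, for all $s\in\mathcal S_h$ and all actions $a,a'$,
$$p(s'|s,a)-p(s'|s,a')=\langle\phi(s,a)-\phi(s,a'),\psi_h(s')\rangle,$$
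$$c^k(s,a)-c^k(s,a')=\langle\phi(s,a)-\phi(s,a'),\zeta_h^k\rangle.$$
The unknown parameters satisfy $\|\sum_{s'}|\psi_h(s')|\|_2\le\sqrt d$ and $\|\zeta^k_h\|_2\le\sqrt d$.

A *linear AMDP* is the special case $p(s'|s,a)=\langle\phi(s,a),\psi_h(s')\rangle$ and $c^k(s,a)=\langle\phi(s,a),\zeta_h^k\rangle$. We write $\psi_hg=\sum_{s'}\psi_h(s')g(s')$, so that $\|\psi_hg\|\le\sqrt d\|g\|_\infty$.

**Interaction protocol.** Before episode $k$ the adversary chooses $c^k$, knowing $p$, the algorithm and the whole past, including the learner's past coins. The $\sigma$-algebra $\mathcal F_{k-1}$ contains this past and $c^k$. The learner runs a Markov policy, possibly drawn at random, and observes its trajectory and its total cost $C^k$. The proofs also allow any $C^k\in[0,H]$ whose mean given the episode is the total cost.

**Regret.** We bound
$$\mathrm{Reg}_K=\sum_{k=1}^K\mathbb E[C^k|\mathcal F_{k-1}]-\min_\pi\sum_{k=1}^KV^\pi(s_1;c^k).$$
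The minimizer $\pi^\star$ depends on the realized costs, and we take it to be a deterministic policy.

## 3 Betting on Frozen Policies

### 3.1 The Algorithm

**Intuition.** Freeze a policy, and let $\xi^k$ be a whitened, noisy observation of its advantages in episode $k$, with running sum $m^k$. Postponing an exponential-weights update with step size $\eta$ costs about $\eta\|m^k\|^2$. Tilting the policy by $\kappa m^{k-1}$ in episode $k$ earns about
$$\sum_{k\le n}\kappa\langle m^{k-1},\xi^k\rangle=\frac\kappa2\|m^n\|^2-\frac\kappa2\sum_{k\le n}\|\xi^k\|^2.\tag{1}$$
The first term repays the staleness, and the second is the usual variance cost. Two further ideas complete the algorithm.

*Alarms.* A phase ends once $m$ rises well above its noise level, and by (1) the bets have then earned the price of a restart. Until then the cumulative advantage is small, and hence so is the bias caused by using an empirical covariance.

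*Two speeds.* Estimates for rarely probed actions are too coarse for the step size $\eta$. Such actions move to a much slower learner, whose larger penalty is prepaid while they are rare.

**Parameters.** Let $r$ be the largest power of two not exceeding $K^{1/100}$. For a large universal constant $C_1$, set
$$\alpha=\min\{d,\log A\},\quad\iota=C_1\log\frac K\delta,\quad\eta=\frac1H\sqrt{\frac\alpha{dK}},\quad T_\pm=r^{\pm8}\sqrt K,\quad\theta=r^{13}\sqrt K.$$
The symbol $[\,\cdot\,]$ rounds every entry to the nearest multiple of $1/K$.

If $A>(2K+1)^d$, keep one action per value of $[\phi(s,a)]$ at each state and pad with duplicates. By the performance difference lemma this costs at most $dH^2$ in total. We may therefore assume $\log A\le\alpha\iota$.

**Policies.** Each state has a set $F(s)$ of *fast* actions, initially all of them. Its *choices* are $(a,\mathrm{fast})$ for $a\in F(s)$ and $(a,\mathrm{slow})$ for every $a$. Each choice $y$ has a score $L(y)$, initially zero. Define
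$$\Psi=-\frac1\eta\log\Big(\frac1A\sum_{a\in F(s)}e^{-\eta L(a,\mathrm{fast})}\Big),\qquad
\Phi(L)=-\theta\log\Big(e^{-\Psi/\theta}+\frac1{KA}\sum_ae^{-L(a,\mathrm{slow})/\theta}\Big).\tag{2}$$
The policy is $\pi(\cdot|s)=\nabla\Phi(L)$, a distribution on choices and thus on actions. It first draws an *option*, which is either a single slow choice or the group of all fast choices. It then draws a choice within the option.

Let $\bar\phi(s)$ be the mean feature under $\pi$, and let $\phi_o$ be the mean feature given option $o$. A choice $y$ with action $a$ and option $o$ has two *probe vectors*,
$$z_1(y)=\phi_o-\bar\phi(s),\qquad z_2(y)=\phi(s,a)-\phi_o.$$
For a function $g$ on $\mathbb R^d$ we write $g(y)=g(z_1(y))+g(z_2(y))$, and $\langle\pi,g\rangle$ for its average at $s$.

**Probes.** To probe at $s$, draw $y\sim\pi(\cdot|s)$ and let $z$ be $z_1(y)$ or $z_2(y)$ with equal probability. This vector is the difference between the mean features of two action distributions. Draw a sign $\sigma$, and play from the first distribution if $\sigma=1$ and from the second otherwise. With a fair sign, the action has law $\pi(\cdot|s)$.

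With probability $1/2$ an episode is a *test*, and the learner probes at every layer with fair signs. Otherwise it is a *bet*, described below, and we record $z=0$ at every layer.

**Stages and shells.** The policy is frozen during a *phase*, which is divided into *stages*. The first stage has one episode. When the phase has lasted $t=1,2,4,\dots$ episodes, a stage of nominal length $t$ begins. Its *levels* are the powers of two $\ell\in[8,t/r^6]$. Everything below is done separately for each layer, and we drop the layer index.

Let $\widehat{\mathbb E}$ average over the first $t$ episodes of the phase. For each level, start from $\mathcal Z^0=\{\|z\|\le2\}$ and iterate
$$M^i=K^{-4}I+\widehat{\mathbb E}\big[zz^\top\mathbf 1\{z\in\mathcal Z^i\}\big],\qquad
\mathcal Z^{i+1}=\mathcal Z^i\cap\big\{z:z^\top[(M^i)^{-1}]z\le\ell/4\big\}.\tag{3}$$
Stop when $M^{i+1}\succeq M^i/2$, and output the *shell* $\mathcal Z_\ell=\mathcal Z^{i+1}$ with $M_\ell=M^{i+1}$.

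A vector is *covered* if it lies in some shell, and then $\ell(z)$ is the least such level. Otherwise $\ell(z)=t/r^6$. The stage *estimates* $z$ if $z$ is covered and $\ell(z)\le1/(4\eta H)$.

**Bets.** Put $u_\ell(z)=M_\ell^{-1/2}z\mathbf 1\{z\in\mathcal Z_\ell\}$. Within a stage, $m_\ell$ is the running sum of $\xi^k_\ell=2\sigma C^ku_\ell(z)$, where $(z,\sigma)$ is recorded in episode $k$. In a bet, the learner follows $\pi$ except at one uniformly random layer. There it probes with a sign of mean $-2Hg(z)$, where
$$g(z)=\sum_\ell\kappa_\ell\langle u_\ell(z),m_\ell\rangle,\qquad\kappa_\ell=\frac1{r^4t}+\iota^2\eta\,\mathbf 1\{\ell\le r^{16}\}.\tag{4}$$
Appendix F shows that this mean lies in $[-1,1]$.

**Ending a phase.** A phase ends after episode $K$ or in one of three ways.

- *Alarm:* after an episode, $\|m_\ell\|\ge r^6\sqrt t$ for some layer and level.
- *Timeout:* the phase has lasted at least $T_+$ episodes.
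- *Coverage failure:* a stage with $t\ge T_-$ is about to start, and some layer fails the following check. That stage is not run.

Each layer keeps a matrix $\Gamma$, initially $I/16$. Let $(\mathcal Z_*,M_*)$ be the new shell of level $r^{15}$, and let
$$\mu=\max\{\|z\|^2_{M_*^{-1}}:\|z\|_\Gamma\le1\}.$$
The layer fails if $\mu>r^{16}/8$, and then $\Gamma$ increases by $M_*^{-1}/(8r^{22}\mu)$. At every state of a failing layer, each $a\in F(s)$ with $\phi(s,a)-\bar\phi(s)\notin\mathcal Z_*$ receives a *mark* and the *credit* $\gamma(a,\mathrm{slow})=T_-$. All other credits are zero.

**Policy update.** Let $\bar t$ be the nominal length of the last stage run, and set $\tau=r\bar t$ and $R=H\tau$. Summing over the stages run, with $\ell=\ell(z)$ in each, define
$$\widehat D(z)=\sum_{\text{stages estimating }z}\langle z,[M_\ell^{-1/2}m_\ell]\rangle,\qquad
b(z)=\underbrace{\sum_{\text{stages}}r^7\ell}_{b_{\rm bias}(z)}+\underbrace{\sum_{\text{stages}}\min\{8\eta H^2\ell t,2Ht\}}_{b_{\rm var}(z)}.$$
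A backward pass over $h=H,\dots,1$ builds *surcharges* $Y_h$, which are functions of the states after layer $h$. It starts from $Y_H=0$.

1. Use the shells and the average $\widehat{\mathbb E}$ of the last stage run, recording $Y_h=0$ for bets. Set
$$\widehat w_\ell=\big[M_\ell^{-1}\widehat{\mathbb E}(2\sigma Y_hz\mathbf 1\{z\in\mathcal Z_\ell\})\big],\qquad W=\lceil\widehat{\mathbb E}Y_h/r+r^3\rceil.$$
If $z$ is covered, let $U(z)=\min\{R,\langle z,\widehat w_{\ell(z)}\rangle+\ell(z)W\}$. Otherwise let $U(z)=R$.

2. At $s\in\mathcal S_h$, let $x(y)=\widehat D(y)-b(y)-U(y)-\gamma(y)$. Define the *staleness* and the *charge*
$$G(s)=\Phi(L)+\langle\pi,x\rangle-\Phi(L+x),\qquad\beta(s)=\big(G(s)+\langle\pi,2b+U+\gamma\rangle\big)_+.$$

3. The state is *cut* if $\beta(s)>\tau$, and then its scores stay unchanged. Otherwise set $L\leftarrow L+x$. In both cases, remove from $F(s)$ every action that now has $r^{22}$ marks.

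4. Set $Y_{h-1}=(H-h+1)\tau$ if $s_h$ is cut, and $Y_{h-1}=\beta(s_h)+Y_h$ otherwise. Thus $0\le Y_{h-1}\le(H-h+1)\tau\le R$.

An update at $s$ depends only on $\phi(s,\cdot)$ and on stored shells, vectors and scalars. The algorithm therefore replays the updates only at visited states, using $\mathrm{poly}(d,H,A,K)$ real arithmetic operations.

### 3.2 Regret Guarantee

**Theorem 3.1.** There is a universal constant $C$ such that the following holds for $\delta\in(0,1)$ and $K\ge(2dH\log(e/\delta))^C$. In every AMDP with linear effects, with aggregate feedback and an adaptive adversary, Bet-PO satisfies, with probability at least $1-\delta$,
$$\mathrm{Reg}_K=O\Big(H^2\sqrt{dK\min\{d,\log A\}}\,\log^3\frac K\delta\Big).$$

Since regret never exceeds $HK$, the bound holds for all $K$ with an additive $\mathrm{poly}(d,H,\log(1/\delta))$ term. One-hot features give the tabular row of Table 1.

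## 4 Analysis

The proof has five lemmas, proved in Appendices B–F. The notation $O^*$ hides a factor $(2dH\iota)^{O(1)}$ with a universal exponent. The assumption on $K$ makes each such factor below smaller than $r$. We also use $\sqrt K\ge r^{50}$ and $\eta\le1/\sqrt K$.

"With high probability" means outside an event of probability $K^{O(1)}e^{-\iota}$. For large $C_1$, these events have total probability at most $\delta$. The nominal stage lengths of a phase sum to at most $2\bar t$, and $\bar t$ is at most both $T_+$ and the length of the phase.

### 4.1 Estimation under a Frozen Policy

Fix a phase with policy $\pi$, and a layer $h$. Given the past, the recorded vector $z$ has the same law $\mathcal D$ in every episode of the phase. For $g\ge0$ we have $\mathbb E_{s_h\sim\pi}\langle\pi,g\rangle\le4\mathbb E_{\mathcal D}g$.

Let $w^k=\zeta_h^k+\psi_hV^\pi(\cdot;c^k)$. In a test, the cost paid before layer $h$ is independent of the sign, so
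$$\mathbb E[2\sigma C^k\mid\mathcal F_{k-1},z,\text{test}]=\langle z,w^k\rangle.\tag{5}$$
Here $\|w^k\|\le H\sqrt d$, and $|\langle z,w^k\rangle|\le H$ for every probe vector.

**Lemma 4.1 (Shells).**

(a) Every $z\in\mathcal Z_\ell$ has $\|z\|^2_{M_\ell^{-1}}\le\ell$.

(b) There are $O^*(r^{22})$ coverage failures. In every stage run with $t\ge T_-$, all vectors $z_2(y)$, at all states, lie in $\mathcal Z_{r^{16}}$.

(c) With high probability, all shells satisfy $\mathcal D(z\notin\mathcal Z_\ell)\le3d\iota/\ell$, all stages satisfy $\mathbb E_{\mathcal D}\ell(z)=O(d\iota^2)$, and
$$\big\|\mathbb E_{\mathcal D}[u_\ell u_\ell^\top]+K^{-4}M_\ell^{-1}-I\big\|=O^*\big(\sqrt{\ell/t}\big)\le\tfrac12.$$

With the alarm rule, the lemma gives
$$\|\xi_\ell^k\|\le2H\sqrt\ell,\qquad\mathbb E[\xi_\ell^k\xi_\ell^{k\top}|\mathcal F_{k-1}]\preceq8H^2I,\qquad\|m_\ell\|\le2r^6\sqrt t.\tag{6}$$

Let $\Delta$ be the sum of $w^k$ over the phase. Let $n_\ell$ be the sum of $\xi_\ell^k-\mathbb E[\xi^k_\ell|\mathcal F_{k-1}]$ over a stage. Holding the output of the update fixed and drawing a fresh trajectory from $\pi$, define
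$$B(s)=\mathbb E_\pi[Y_{h-1}|s_h=s]\quad(s\in\mathcal S_h),\qquad\bar Y_h=\mathbb E_\pi Y_h.$$

**Lemma 4.2 (Estimates).** With high probability, the following hold for all phases, layers and probe vectors.

(a) For both signs,
$$\pm\big(\widehat D(z)-\langle z,\Delta\rangle\big)-b(z)\le N^\pm(z):=\sum_{\text{stages estimating }z}\big(\pm\langle u_\ell(z),n_\ell\rangle-8\eta H^2\ell t\big),$$
and $|N^\pm(z)|\le6H\bar t$.

(b) The excess $e(z)=U(z)-\langle z,\psi_hB\rangle$ is nonnegative, $\mathbb E_{\mathcal D}e=O^*(\bar Y_h/r+r^7)$, and $\widehat{\mathbb E}Y_h\le\bar Y_h+O^*(r)$.

### 4.2 Regret Decomposition

Index the phases by $j$, and let $\pi^k$ be the frozen policy in episode $k$.

**Lemma 4.3 (Regret decomposition).** With high probability,
$$\sum_k\big(V^{\pi^k}(s_1;c^k)-V^{\pi^\star}(s_1;c^k)\big)\le\sum_jB_j(s_1)+O(H\alpha\iota/\eta).$$

### 4.3 Cost of Optimism and Winnings

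Let $\mathcal M_j$ be the sum of the final values $\|m_\ell\|^2$ over all layers, all stages of phase $j$, and all levels $\ell\le r^{16}$. Put
$$\Xi_j=r^7+\mathbf 1\{\text{phase }j\text{ ends in a coverage failure}\}\,T_-/r^{15}.$$

**Lemma 4.4 (Cost of optimism).** With high probability, every phase satisfies
$$B_j(s_1)=O\big(\iota\eta\mathcal M_j+\iota^2\eta dH^3\bar t_j\big)+O^*(\Xi_j).$$

**Lemma 4.5 (Winnings).** With high probability,
$$\sum_k\big(V^{\pi^k}(s_1;c^k)-\mathbb E[C^k|\mathcal F_{k-1}]\big)\ge\sum_j\Big(\frac{\iota^2\eta}2\mathcal M_j+\frac{r^8}2\mathbf 1\{\text{alarm in }j\}-1\Big)-O(\iota^3\eta dH^3K).$$

**Proof of Theorem 3.1.** Insert Lemma 4.4 into Lemma 4.3 and subtract Lemma 4.5. For large $C_1$, the winnings $\iota^2\eta\mathcal M_j/2$ cover the term $O(\iota\eta\mathcal M_j)$. In a phase with an alarm, $r^8/2$ covers the overhead $O^*(r^7)$.

The remaining phases are at most $K/T_+$ timeouts, $O^*(r^{22})$ coverage failures, and the last phase. Their total overhead is
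$$O^*\big(r^7K/T_++r^{29}+r^7T_-\big)=O^*(\sqrt K/r)\le\sqrt K.$$
Since $\sum_j\bar t_j\le K$,
$$\mathrm{Reg}_K=O\big(H\alpha\iota/\eta+\iota^3\eta dH^3K\big)=O\big(\iota^3H^2\sqrt{\alpha dK}\big).\qquad\blacksquare$$

## 5 Lower Bounds

**Theorem 5.1.** Let $d,A\ge2$, $H\ge4$ and $K\ge d^2H^2$. Every algorithm has expected regret $\Omega\big(H^2\sqrt{dK\min\{d,\log A\}}\big)$ on some instance of each of the following kinds:

(a) a linear AMDP with known transitions, an oblivious adversary and aggregate feedback;

(b) an MDP with linear effects, a fixed unknown cost function and bandit feedback.

The proof is in Appendix G. By (a) and Theorem 3.1, under aggregate feedback neither unknown transitions nor adaptivity changes the leading rate beyond logarithms.

## 6 Discussion

Two limitations remain. First, the burn-in is polynomial but its degree is very large, so Table 1 compares leading terms and does not claim an improvement at every $K$. Second, for linear AMDPs with per-step feedback and large action sets, our bound exceeds the lower bound of Zhou et al. (2021) by $\sqrt H$. By Theorem 5.1(b), removing this factor requires using more than linear effects. Bet-PO also needs to know $K$, and we do not treat delayed feedback.

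## Appendix A. Additional Related Work

**Feedback and adversaries.** Aggregate feedback was studied for stochastic costs by Efroni et al. (2021) and Cassel et al. (2024). For tabular AMDPs it was studied by Cohen et al. (2021) and by Lancewicki and Mansour (2025), who used the cancellation of the prefix cost. Jin et al. (2020) allow adaptive adversaries in the tabular case.

**Techniques.** Several ingredients come from earlier work.

- Moving local errors onto the learner's own occupancy through propagated bonuses is due to Luo et al. (2021).
- The cut surcharge adapts that of Levy et al. (2026), which builds on R-max (Brafman and Tennenholtz, 2002).
- The shells are a form of outlier removal (Dunagan and Vempala, 2004), used for linear AMDPs by Kulkarni et al. (2026).
- Centering away an unknown baseline comes from semiparametric bandits (Greenewald et al., 2017; Krishnamurthy et al., 2018).
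- Identity (1) underlies defensive forecasting (Vovk et al., 2005), and Kapralov and Panigrahy (2011) profit from trends at little risk.
- The matrix $\Gamma$ resembles the preconditioner of Weisz et al. (2023).
- The common noise in Theorem 5.1(a) follows Cohen et al. (2017) and Lancewicki and Mansour (2025).

Zhang (2026) also freezes the policy, over short blocks. What is new here is financing long phases by bets and alarms, together with the two-speed update.

## Appendix B. Concentration and Shells

We use one form of Freedman's inequality. If $X_k$ are martingale differences, $\lambda>0$ and $\lambda X_k\le1$, then with probability at least $1-e^{-x}$, for all $n$,
$$\sum_{k\le n}X_k\le\lambda\sum_{k\le n}\mathbb E[X_k^2|\mathcal F_{k-1}]+x/\lambda.\tag{7}$$
The variance bound in (6) depends on an event decided before the stage starts. Whenever we use it in (7), we stop the martingale at the first stage where that event fails.

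The *record* of a test consists of its trajectory, probes and signs, without its cost. A bet has a null record. Extend the records of a phase by fresh copies after it ends. Given the history before the phase, they are i.i.d., whatever the adversary does.

Consider a family of $e^{O^*(1)}$ bounded functions of a record, fixed before the phase. Bernstein's inequality and a union bound give, with high probability, for all members $f$ and all $t\le K$,
$$|\widehat{\mathbb E}f-\mathbb Ef|=O^*\Big(\sqrt{\mathbb Ef^2/t}+\|f\|_\infty/t\Big).\tag{8}$$

**Proof of Lemma 4.1(a).** Rounding changes the quadratic form in (3) by at most $1$. On the output shell, $\|z\|^2_{M_\ell^{-1}}\le2(\ell/4+1)\le\ell$.

**Proof of (c).** The matrices $M^i$ decrease, and each non-final step at least halves the determinant. There are thus at most $d\iota$ steps. Because of the rounding, all shells belong to a fixed family of size $e^{O^*(1)}$.

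A sample removed at step $i$ has $\|z\|^2_{(M^i)^{-1}}\ge\ell/8$. The removed fraction is therefore at most
$$\frac8\ell\sum_i\mathrm{tr}\big(I-(M^i)^{-1}M^{i+1}\big)\le\frac8\ell\log\frac{\det M^0}{\det M_\ell}\le\frac{d\iota}\ell.$$
By (8), $\mathcal D(z\notin\mathcal Z_\ell)\le2d\iota/\ell+O^*(1/t)\le3d\iota/\ell$. Summing over the levels gives $\mathbb E_{\mathcal D}\ell(z)=O(d\iota^2)$. If there are no levels, then $\ell(z)<8$.

If $v^\top M_\ell v\le1/\ell$, then $\|v\|\le K^2$ and $|v^\top z|\le1$ on $\mathcal Z_\ell$. Apply (8) to $([v]^\top z)^2\mathbf 1\{z\in\mathcal Z_\ell\}$. Its second moment is at most four times its mean, and its empirical mean is at most $1/\ell+O^*(1/K)$. So the true and empirical means of $(v^\top z)^2\mathbf 1\{z\in\mathcal Z_\ell\}$ differ by $O^*(1/\sqrt{\ell t})$. Multiplying by $\ell$ gives the matrix bound.

**Proof of (b).** Fix a layer and let $\epsilon=1/(8r^{22})$. Each failure multiplies $\det\Gamma$ by at least $1+\epsilon$ and raises $\|\Gamma\|$ by at most $K^4$. There are at most $K$ failures, so the determinant grows by a factor of at most $(17K^5)^d$. The layer therefore fails at most $d\iota/\epsilon$ times.

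We claim that $z=\phi(s,a)-\phi(s,a')$ satisfies $\|z\|_\Gamma^2\le1$ as long as $a,a'\in F(s)$. Initially $\|z\|^2_\Gamma\le1/4$. Inductively, there are two kinds of increase.

- A failure that marks $a$ or $a'$ adds at most $\epsilon$. There are fewer than $2r^{22}$ of these, for a total of at most $1/4$.
- At any other failure, (a) gives $\|z\|^2_{M_*^{-1}}\le4r^{15}$, so the increase is at most $32\epsilon/r$. The total is at most $32d\iota/r\le1/4$.

This proves the claim, and by convexity $\|z_2(y)\|_\Gamma\le1$.

If the layer passes the check, $z_2(y)$ therefore lies in
$$\mathcal X=\{z:\|z\|\le2,\ \|z\|^2_{M_*^{-1}}\le r^{16}/8\}\supseteq\mathcal Z_*.$$
Consider (3) at level $r^{16}$. If $\mathcal X\subseteq\mathcal Z^i$, then $M^i\succeq M_*$, and hence $\mathcal X\subseteq\mathcal Z^{i+1}$. So $\mathcal X\subseteq\mathcal Z_{r^{16}}$. $\blacksquare$

## Appendix C. The Estimates

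**Proof of Lemma 4.2(a).** Fix a stage, and let $\Delta'$ be the sum of $w^k$ over it. Applying (6) and (7) to each coordinate gives $\|n_\ell\|=O^*(\sqrt t)$ with high probability.

Put $v=M_\ell^{1/2}\Delta'$ and $S=\mathbb E_{\mathcal D}[u_\ell u_\ell^\top]+K^{-4}M_\ell^{-1}$. By (5),
$$m_\ell=Sv-K^{-4}M_\ell^{-1/2}\Delta'+n_\ell,$$
and the middle term has norm at most $1$. Since $S\succeq I/2$, the bound on $m_\ell$ in (6) gives $\|v\|\le6r^6\sqrt t$.

For $z\in\mathcal Z_\ell$ we have $\langle z,\Delta'\rangle=\langle u_\ell(z),v\rangle$. Allowing $1$ for rounding,
$$\big|\langle z,[M_\ell^{-1/2}m_\ell]-\Delta'\rangle-\langle u_\ell(z),n_\ell\rangle\big|\le\sqrt\ell\,\big(\|S-I\|\|v\|+1\big)+1=O^*(r^6\ell)\le r^7\ell.$$
If the stage estimates $z$, its term in $b_{\rm bias}$ covers this error, and its term in $b_{\rm var}$ equals $8\eta H^2\ell t$. If it does not, its term in $b$ is at least $Ht\ge|\langle z,\Delta'\rangle|$. Summing over the stages proves the inequality.

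Finally, $|\langle u_\ell(z),n_\ell\rangle|=O^*(t/r^3)\le t$, and $8\eta H^2\ell t\le2Ht$ for estimated $z$. Hence $|N^\pm|\le6H\bar t$.

**Proof of (b).** Given the history before the phase, the function $Y_h$ is determined by $\bar t$, the failing layers, the shells, the rounded vectors and the integers $W$. This list has $O^*(1)$ bits. Every possible list defines a function with values in $[0,R]$, with its own $B$. So (8) applies uniformly over the lists, however the adversary influenced the realized one.

The recorded $Y_h$ has mean $\bar Y_h/2$, and $R/\bar t=Hr$. Thus
$$\bar Y_h/4-O^*(r)\le\widehat{\mathbb E}Y_h\le\bar Y_h+O^*(r).$$

Let $w=\psi_hB$. Take $z_0\in\mathcal Z_\ell$ and $v=M_\ell^{-1}z_0/\ell$, so that $v^\top M_\ell v\le1/\ell$. Up to ridge and rounding errors of at most $\ell$, the quantity $\langle z_0,\widehat w_\ell-w\rangle$ equals
$$\ell\,\widehat{\mathbb E}\big[(v^\top z)\mathbf 1\{z\in\mathcal Z_\ell\}(2\sigma Y_h-\langle z,w\rangle)\big].$$
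As in (5), the bracketed function has mean zero. It is $O(R)$ in absolute value, with second moment $O(R\bar Y_h)$. Applying (8) with $[v]$ in place of $v$ gives
$$|\langle z_0,\widehat w_\ell-w\rangle|\le\ell\cdot O^*\Big(\sqrt{r\bar Y_h}+r\Big)\le\ell\Big(\frac{\bar Y_h}{4r}+\frac{r^3}2\Big)\le\ell W.$$

Probe vectors satisfy $|\langle z,w\rangle|\le R$, so $e\ge0$. Covered vectors have $e\le2\ell(z)W$, and uncovered ones have $e\le2R=2Hr^7\ell(z)$. Lemma 4.1(c) now bounds $\mathbb E_{\mathcal D}e$. $\blacksquare$

## Appendix D. Proof of the Regret Decomposition

**Step 1 (one phase).** Fix a state $s$ and a choice $y$ with action $a$. Write $D(z)=\langle z,\Delta\rangle$. Then $D(y)$ is the advantage of $a$ summed over the phase, and $\langle\pi,D\rangle=0$.

Let $N(y)=N^+(y)+\langle\pi,N^-\rangle$, so that $|N(y)|\le24H\bar t$. Let $\Pi(y)$ be the change of $\Phi(L)-L(y)$ caused by the score update. We claim that
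$$-D(y)\le\Pi(y)-\gamma(y)+N(y)+B(s)-(pB)(s,a).\tag{9}$$

Suppose $s$ is not cut. By the definition of $\beta$ and Lemma 4.2(a),
$$\begin{aligned}\Pi(y)&=\langle\pi,x\rangle-G(s)-x(y)\\
&\ge\langle\pi,\widehat D+b\rangle-\beta(s)-(\widehat D-b)(y)+U(y)+\gamma(y)\\
&\ge-N(y)-D(y)-\beta(s)+U(y)+\gamma(y).\end{aligned}$$
Lemma 4.2(b) gives $U(y)\ge(pB)(s,a)-\mathbb E_{a'\sim\pi}(pB)(s,a')$. Also $B(s)=\beta(s)+\mathbb E_{a'\sim\pi}(pB)(s,a')$. Together these give (9).

Suppose $s$ is cut. Then $\Pi(y)=0$ and $B(s)-(pB)(s,a)\ge\tau$, while
$$-D(y)+\gamma(y)-N(y)\le(2H+2+24H)\bar t\le\tau.$$
So (9) holds again.

**Step 2 (telescoping).** Initially $\Phi\ge-\theta/K\ge-1$, and removing fast actions only increases $\Phi$.

If $a$ is never removed, take $y=(a,\mathrm{fast})$. By (2), $\Phi\le L(y)+(\log A)/\eta$.

Otherwise take $y=(a,\mathrm{slow})$. Then $\Phi\le L(y)+\theta\log(KA)$, and the credits of $y$ total $r^{22}T_-=r\theta\ge\theta\log(KA)$.

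In both cases $\sum_j(\Pi_j(y)-\gamma_j(y))\le\alpha\iota/\eta+1$.

**Step 3 (noise at a fixed state).** Fix $(s,y)$, and sum over the phases in which $y$ is available. The sum $\sum_jN_j(y)$ has four parts: one for each of $z_1(y)$ and $z_2(y)$, and two averages under $\pi$.

These vectors and their levels are known when a stage starts. By (6), the increment $\pm\langle u_\ell(z),\xi_\ell^k-\mathbb E[\xi^k_\ell|\mathcal F_{k-1}]\rangle$ is at most $4H\ell\le1/\eta$ and has conditional variance at most $8H^2\ell$. Jensen's inequality gives the corresponding bounds for the averages.

Apply (7) with $\lambda=\eta$ and $x=3\alpha\iota$. The terms $-8\eta H^2\ell t$ in $N^\pm$ cancel the variances. Call $s$ *unlucky* if $\sum_jN_j(y)>12\alpha\iota/\eta$ for some $y$. This has probability at most $8Ae^{-3\alpha\iota}\le8e^{-\iota}$.

**Step 4 (all comparators).** Fix an action $a_0$. Define $\nu(s_1)=1$ and, for $s'\in\mathcal S_{h+1}$,
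$$\nu(s')=\sum_{s\in\mathcal S_h}\nu(s)p(s'|s,a_0)+2\|\psi_h(s')\|.$$
By Definition 2.1 and induction, $q^\pi\le\nu$ for every policy. Since $\sum_{s'}\|\psi_h(s')\|\le d$, the total mass of $\nu$ is at most $3dH^2$.

By Markov's inequality, the unlucky states have $\nu$-mass at most $K^{-2}$ with high probability. At those states $\sum_jN_j\le24HK$, so they contribute at most $1$ under any comparator.

By the performance difference lemma, the left side of Lemma 4.3 equals $-\sum_sq^{\pi^\star}(s)\sum_jD_j(y)$, where $y$ is chosen as in Step 2 for $a=\pi^\star(s)$. Insert (9). The terms $B_j-pB_j$ telescope to $B_j(s_1)$, and $\sum_sq^{\pi^\star}(s)=H$. $\blacksquare$

## Appendix E. The Cost of Optimism

Fix a phase. We prove Lemma 4.4 by backward induction over the layers, maintaining
$$\bar Y_h\le\sqrt K/r^{20}.\tag{10}$$
Write $P=b+|U|$ and $f=\widehat D-b-U$. By (6) and $\ell\le t/r^6$, all probe vectors satisfy $|\widehat D|\le4r^3\bar t$, $b\le4r\bar t$ and $|U|\le R$.

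**Step 1 (fast increments are small).** Let $z=z_2(y)$. Stages with $t<T_-$ have total length at most $2\min\{T_-,\bar t\}$. In all other stages $\ell(z)\le r^{16}$, by Lemma 4.1(b). Hence
$$|\widehat D(z)|\le4r^3\min\{T_-,\bar t\}+7r^{14}\sqrt{\bar t},\qquad b(z)\le4rT_-+O^*(r^{24}).$$
If $\bar t<T_-$, then $|U(z)|\le HrT_-$. Otherwise Lemmas 4.1(a) and 4.2(b) and hypothesis (10) give
$$|U(z)|\le r^{16}\big(3\widehat{\mathbb E}Y_h+2r^3\big)=O(\sqrt K/r^4).$$
Therefore
$$\eta|\widehat D(z_2)|\le\tfrac12,\qquad\eta\widehat D(z_2)^2\le\bar t,\qquad\eta P(z_2)\le1/r.\tag{11}$$

**Step 2 (staleness).** If $|X|\le\vartheta$, then
$$0\le\mathbb EX+\vartheta\log\mathbb Ee^{-X/\vartheta}\le\mathbb EX^2/\vartheta.$$
Apply this first within the fast option, with $\vartheta=1/\eta$. There $z_1$ is constant. So $\Psi$ changes by the conditional mean of $x$ minus some $G_F$ with $0\le G_F\le\eta\mathbb E[f(z_2)^2|\mathrm{fast}]$. By (11), also $G_F^2\le\mathbb E[f(z_2)^2|\mathrm{fast}]$.

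Next apply it across the options with $\vartheta=\theta$, which exceeds all their increments in absolute value. This gives
$$G(s)\le\eta\,\mathbb E_{y\sim\pi}f(z_2)^2+O(1/\theta)\langle\pi,f^2+\gamma^2\rangle.$$
Now use $f^2\le2\widehat D^2+2P^2$, the bounds (11), and $P,\gamma=O^*(\theta/r^4)$. Also $\langle\pi,U\rangle=\langle\pi,e\rangle$, because $z_1+z_2$ has mean zero. We obtain $\beta\le\beta_0+\beta_1$, where
$$\beta_0=2\eta\,\mathbb E_{y\sim\pi}\widehat D(z_2)^2+2\langle\pi,b_{\rm var}\rangle,\qquad
\beta_1=\big\langle\pi,\ 2b_{\rm bias}+e+2\gamma+3P/r+O(\widehat D^2/\theta)\big\rangle.$$

By (11), $\beta_0\le(2+16H)\bar t\le\tau/2$. A cut state therefore has $\beta_1>\tau/2$, that is, $R<2H\beta_1$. Consequently
$$Y_{h-1}\le\sum_{h'\ge h}\big(\beta_0+(2H+1)\beta_1\big)(s_{h'}).\tag{12}$$
Thus cuts inflate only $\beta_1$, and not the leading part $\beta_0$.

**Step 3 (averaging over states).** Lemma 4.1(c) gives $\mathbb E_{\mathcal D}\langle u_\ell,m_\ell\rangle^2\le2\|m_\ell\|^2$, and a phase has at most $\iota$ stages. The vectors $z_2$ use levels above $r^{16}$ only in stages with $t<T_-$, where $\eta\|m_\ell\|^2\le4r^4$. So at layer $h$,
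$$\mathbb E_\pi\beta_0=O\Big(\iota\eta\sum_{\text{stages}}\sum_{\ell\le r^{16}}\|m_\ell\|^2+\iota^2\eta dH^2\bar t\Big)+O^*(r^4).$$

The terms of $\beta_1$ have the following averages.

- By Lemma 4.1(c), $b_{\rm bias}$ and $b/r$ average to $O^*(r^7)$.
- By (6), $\widehat D^2/\theta$ averages to $O^*(r^{12}T_+/\theta)=O^*(r^7)$.
- By Lemma 4.2(b) and $\mathbb E_{\mathcal D}|\langle z,\psi_hB\rangle|\le\bar Y_h$, the terms $e$ and $|U|/r$ average to $O^*(\bar Y_h/r+r^7)$.
- A credited choice has $z_1\notin\mathcal Z_*$. So $\gamma$ averages to $O^*(T_-/r^{15})$ after a coverage failure, and it vanishes otherwise.

Hence $(2H+1)\mathbb E_\pi\beta_1\le\bar Y_h/(2H)+O^*(\Xi)$.

**Step 4 (induction).** Taking expectations in (12) gives
$$\bar Y_{h-1}\le Z+\frac1{2H}\sum_{h'\ge h}\bar Y_{h'},\qquad Z=O\big(\iota\eta\mathcal M+\iota^2\eta dH^3\bar t\big)+O^*(\Xi).$$
Starting from $\bar Y_H=0$, this yields $\bar Y_{h-1}\le2Z$. By (6), $Z=O^*(r^{20}+\sqrt K/r^{23})$, so (10) is preserved. Finally, $B(s_1)=\bar Y_0\le2Z$. $\blacksquare$

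## Appendix F. The Winnings

Before each episode $\|m_\ell\|<r^6\sqrt t$. Summing the geometric series over the levels in (4),
$$|g(z)|\le4/r+4\iota^2\eta r^{14}\sqrt{T_+}\le5/r.$$
So the sign distribution in a bet is well defined.

Given the probe, a bet at layer $h$ lowers the expected cost by $Hg(z)\langle z,w^k\rangle$. Such a bet has probability $1/(2H)$, while a test has probability $1/2$. By (5),
$$V^{\pi^k}(s_1;c^k)-\mathbb E[C^k|\mathcal F_{k-1}]=\mathbb E[X_k|\mathcal F_{k-1}],\qquad X_k=\sum_{h,\ell}\kappa_\ell\langle m_\ell,\xi^k_\ell\rangle,$$
with $m_\ell$ taken before episode $k$. Since $|X_k|\le10H^2/r\le1$, inequality (7) lets us replace these conditional means by the $X_k$, at a total cost of $O(\sqrt{K\iota})$.

Apply (1) to each stage, layer and level. The positive terms of phase $j$ sum to at least $\iota^2\eta\mathcal M_j/2$, plus $(r^6\sqrt t)^2/(2r^4t)=r^8/2$ if there is an alarm.

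For the negative terms, let $S_k=\sum_{h,\ell}\kappa_\ell\|\xi_\ell^k\|^2$. By (6),
$$0\le S_k\le O^*(r^{-10}+\eta r^{16})\le1,\qquad\mathbb E[S_k|\mathcal F_{k-1}]\le8dH^3\iota\Big(\frac1{r^4t}+\iota^2\eta\Big).$$
By (7) with $\lambda=1$, the sum $\sum_kS_k$ is at most $\iota$ plus twice the sum of these means. The terms with $1/(r^4t)$ contribute $O^*(r^{-4})\le1$ per phase. The others contribute $O(\iota^3\eta dH^3K)$. This proves Lemma 4.5. $\blacksquare$

## Appendix G. Proof of the Lower Bounds

Let $n=\min\{\lfloor\log_2A\rfloor,d-1\}$, $m=\lfloor d/(n+1)\rfloor$ and $\varepsilon=\sqrt{m/K}/20$. Then $mn\ge d/4$ and $Hn\varepsilon\le1/4$.

Actions are vectors in $\{\pm1\}^n$, padded with duplicates. At each *decision layer* the state shows a context $i\in\{1,\dots,m\}$, drawn uniformly and independently of the past. The feature is $e_i\otimes(1,a/\sqrt n)/\sqrt2$. At all other layers the feature is $e_1\otimes(1,0)/\sqrt2$ for every action. Draw hidden vectors $\omega_{h,i}\in\{\pm1\}^n$ uniformly.

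**Instance (a).** The decision layers are $2,\dots,H$, and their states are the contexts. Let $\chi_k$ be i.i.d. with density $f(x)=4\cos^2(2\pi(x-\frac12))$ on $[\frac14,\frac34]$. The cost is $\chi_k$ at $s_1$ and $\chi_k+H\varepsilon\langle\omega_{h,i},a\rangle$ elsewhere. This is a linear AMDP, with both parameter norms at most $\sqrt{2m}\le\sqrt d$.

Flipping one coordinate of $\omega_{h,i}$ shifts $C^k/H$ by $\pm2\varepsilon$ in the episodes that visit $(h,i)$. Since $\int((\sqrt f)')^2=4\pi^2$, the two laws of $C^k$ have Hellinger affinity at least $1-80\varepsilon^2$.

**Instance (b).** Let $H'=\lfloor H/2\rfloor$, with decision layers $2,\dots,H'$. States in layers $2,\dots,H'+1$ also carry one of $N$ labels. In each such layer, a hidden, uniformly random half of the labels is *bad*. The label in layer 2 is uniform. From a decision layer, the next label is bad with probability
$$\frac1H+\Big(1-\frac2H\Big)\mathbf 1\{\text{current label bad}\}+\varepsilon\langle\omega_{h,i},a\rangle,$$
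and it is uniform within its half. From layer $H'+1$ on, the state stays fixed and costs $1$ per step if its label is bad. All other costs are zero. The effects are linear, with $\|\sum_{s'}|\psi_h(s')|\|=2\varepsilon n\sqrt{2m}\le\sqrt d$.

As $N\to\infty$, the interaction converges in total variation to one in which the displayed labels are independent of everything else. In this limit, the feedback of an episode is one Bernoulli variable with mean
$$\frac12+\varepsilon\sum_{h=2}^{H'}\Big(1-\frac2H\Big)^{H'-h}\langle\omega_{h,i_h},a_h\rangle\in\Big[\frac14,\frac34\Big].$$
Flipping one coordinate again leaves affinity at least $1-80\varepsilon^2$.

**Testing.** In both instances $a=-\omega_{h,i}$ is optimal, and each wrong coordinate adds at least $H\varepsilon/4$ to the regret.

Fix a coordinate of $\omega_{h,i}$ and an episode that visits $(h,i)$. Condition on the contexts, and let $K'$ count the earlier visits to $(h,i)$. The laws of the history under the two signs have affinity $\rho\ge(1-80\varepsilon^2)^{K'}$. By Le Cam's inequality, the two error probabilities sum to at least
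$$\rho^2/2\ge(1-160\varepsilon^2K')/2.$$
Since $\mathbb EK'\le K/m$, this is at least $0.3$ on average.

Each coordinate is therefore wrong with probability at least $0.15$, in every episode and at each of the $\Omega(H)$ decision layers. The average regret is
$$\Omega(KH\cdot n\cdot H\varepsilon)=\Omega\big(H^2\sqrt{ndK}\big).$$
Fixing the hidden variables, with $N$ large in (b), gives a single instance with this regret. $\blacksquare$
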